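# Just the Smallest Singular Value: How Far SVD-Based Weight Pruning Can Take In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncating the singular value decomposition (SVD) of a Transformer's weights can improve in-context learning (ICL). Yao et al. explain this as a form of regularization in a deep linear-attention model. We determine how much such pruning can achieve in the same model. Take an untrained Gaussian network of fixed width $D$ and large depth $L$. Deleting only the smallest singular value of some value matrices makes it execute any learning algorithm built from small analytic steps, to error $\exp(-L^{\Omega(1/D^2)})$. In particular, it can be made to solve least squares in context. The rate is optimal up to the absolute constant in the exponent, for every individual target: arbitrary positive ranks for all query, key and value matrices cannot beat $\exp(-L^{O(1/D^2)})$. Thus the depth needed for error $\varepsilon$ is $(\log 1/\varepsilon)^{\Theta(D^2)}$.

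## 1 Introduction

A Transformer can infer a task from the examples in its prompt. Following Sharma et al. [2], Yao et al. [1] observed that this ability often improves when weight matrices are replaced by truncated SVDs. They write a linear-attention network as a trajectory of implicit gradient steps and bound its generalization gap by the norms of those steps. The discarded singular directions play the role of noise. This account leaves open how large the effect of pruning can be.

**How much can pruning achieve?** Pruning can replace training altogether. With one bit per layer, saying whether the value matrix keeps its smallest singular value, a single random network can be turned into any member of a large class of in-context learners (**Theorem 1**). No layer is dropped, and the depth is polylogarithmic in the inverse error.

**Where does it stop?** Logarithmic depth is impossible for the random network, whatever the target, even a single gradient step (**Theorem 2**). No choice of weights does substantially better on the whole class (**Theorem 3**).

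### 1.1 Related Works

**Pruning random networks.** Malach et al. [3] proved that entrywise masks extract arbitrary targets from wide random networks. Pensia et al. [4] reduced the overhead to $\log(1/\varepsilon)$ using Lueker's subset-sum theorem [5]. The closest result for Transformers is that of Otsuka et al. [6], who use entrywise masks and a growing hidden width. For structured pruning, da Cunha et al. [7] obtain polynomial overhead. Ferré et al. [8] show that neuron pruning of shallow bias-free networks needs width polynomial in $1/\varepsilon$.

These constructions rely on sums of random weights. In our setting the width is fixed, every layer stays active, and the choices combine by nonlinear composition. To our knowledge, no earlier universality theorem or matching lower bound covers SVD truncation.

**In-context learning and control.** Linear attention with designed weights implements gradient descent [9, 10]. Deep residual and attention networks satisfy interpolation and controllability theorems [11, 12, 13], and we borrow the standard commutator technique of control theory. Our rate resembles the Solovay–Kitaev theorem [14], which reuses fixed gates in a finite-dimensional group. Here each gate appears once and the targets form an infinite-dimensional class.

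**Covering and entropy.** Our covering lemma adapts the set-doubling idea of Erdős–Rényi [15] and Lueker [5]. Theorem 3 is an entropy argument in the manner of Kolmogorov and Tikhomirov [16].

## 2 SVD-Based Weight Pruning of a Random Transformer

We use the model of [1, Theorem 1]. Tokens are $\mathbf h=(\mathbf x,y)\in\mathbb R^D$ with $D\ge2$, and the query has $y=0$. Let $S_{t-1}=\sum_{i\le N}\mathbf h_i^{t-1}(\mathbf h_i^{t-1})^T$ be the Gram matrix of the demonstrations entering layer $t$. That layer maps every token by
$$\mathbf h\mapsto(I+\Phi_t(S_{t-1}))\mathbf h,\qquad \Phi_t(S)=\mathbf W_V^t\,S\,(\mathbf W_K^t)^T\mathbf W_Q^t .$$
The whole network therefore acts as $I+\mathbf W_L(S)$, where $S=S_0$ and $\mathbf W_L$ is the implicit weight of [1]. The query's output label is $\mathbf w_L(S)^T\mathbf x$, where $\mathbf w_L$ lists the first $D-1$ entries of the last row of $\mathbf W_L$.

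**The random network.** The entries of $\mathbf W_K^t$, $\mathbf W_Q^t$ and $G_t$ are independent standard Gaussians, and $\mathbf W_V^t=L^{-1/2}G_t$.

**Pruning.** Fix an SVD of each matrix. A *pruning* chooses a rank for each of the $3L$ matrices and truncates it. The pruning is *minimal* if keys and queries are untouched and every value matrix keeps rank $D$ or $D-1$.

We ask three questions. (**Q1**) Which learners can minimal pruning produce? (**Q2**) Can other clipping rates, or an easier target, give a much better rate? (**Q3**) Can better weights?

## 3 Theoretical Analysis Results

Section 3.1 defines the targets. Section 3.2 gives the construction, Section 3.3 the lower bounds, and Section 3.4 an application. Proofs of the theorems are in Appendix A.

### 3.1 Preliminaries

Put $n=D(D+1)/2$, and let $|\cdot|$ denote the largest modulus of an entry. Let $\mathbb D(r)$ be the complex symmetric matrices with $|S|\le r$. Fix $R>0$, and let $\mathcal S$ be the real positive semidefinite matrices in $\mathbb D(R)$. When $N\ge D$, each of them is the Gram matrix of a prompt. Throughout, $L$ is sufficiently large in terms of $D$ and $R$.

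**Programs.** A $D\times D$ matrix function $U$ is *admissible* if it is holomorphic on $\mathbb D(32R)$, real on real arguments, and satisfies $U(0)=0$ and $|U|\le c_D$. Here $c_D\le 1/D$ is a small constant depending only on $D$. A *program* is a sequence $U_1,\dots,U_T$ of admissible functions. Starting from $S_0=S$, it computes
$$P_j=I+U_j(S_{j-1}),\qquad S_j=P_jS_{j-1}P_j^T,\qquad P(S)=P_T\cdots P_1 .$$
Its *domain* is the set of $S$ for which $S_0,\dots,S_{T-1}\in\mathcal S$.

Every linear-attention network, with any number of heads, is a program if its layers have size below a fixed constant. Programs may also use non-polynomial updates.

### 3.2 Minimal Pruning Realizes Every Program

**Theorem 1 (Universality).** *There is an absolute constant $c>0$ such that, with $\Lambda=L^{c/D^2}$, the random network has the following property with probability at least $1-e^{-\Lambda}$. For every program of length $T\le\Lambda$, some minimal pruning satisfies*
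$$|I+\mathbf W_L(S)-P(S)|\le e^{-\Lambda}$$
*throughout the program's domain.*

**Remark 1 (On Q1).** One draw of the weights serves all programs. The same network can be pruned to descend the loss, to ignore the demonstrations, or to take a step uphill. Each of these prunings only lowers the Frobenius norms of the weights. A decrease in those norms therefore does not determine whether pruning helps.

**Remark 2 (Idea of the proof).** Taylor expansions of order $k$ form a nilpotent group, and we must hit a given element to within $e^{-k}$. A single layer controls only terms of degree one. We steer the tokens through maps with poles on the boundary of a polydisc. Conjugation by these maps lets single layers reach every degree up to $k$ at a cost polynomial in $k$. The randomness of the smallest singular values then supplies exponential precision.

### 3.3 Lower Bounds for Pruning

**Theorem 2 (Every target is hard).** *Let $\omega:\mathcal S\to\mathbb R^{D-1}$ be any function chosen independently of the random network. With probability at least $1-e^{-L}$, every pruning with all ranks positive satisfies*
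$$\sup_{S\in\mathcal S}|\mathbf w_L(S)-\omega(S)|\ge\exp\!\big(-CL^{3/(n+1)}\big),\qquad C=C(D,R).$$

**Remark 3 (On Q2).** Positive ranks cover all clipping rates $\xi\in[0,1)$. For each program with domain $\mathcal S$, Theorems 1 and 2 give a best prediction error of $\exp(-L^{\Theta(1/D^2)})$, with absolute constants in $\Theta$. The necessary depth $\Omega((\log1/\varepsilon)^{(n+1)/3})$ is superlogarithmic for every $D\ge2$. This contrasts with the logarithmic overhead of entrywise pruning [4, 6].

**Theorem 3 (Arbitrary weights).** *For every network of depth $L$, there is an admissible $U$ such that every pruning, with rank zero allowed, satisfies*
$$\sup_{S\in\mathcal S}|\mathbf W_L(S)-U(S)|\ge\exp\!\big(-CL^{1/(n+1)}\big).$$

**Remark 4 (On Q3).** As a source of learners obtainable by pruning, random weights match the best possible weights up to the constant in the exponent.

### 3.4 Application to In-Context Least Squares

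**Corollary 1.** *Fix $\kappa>0$. On the event of Theorem 1, one minimal pruning satisfies*
$$\|\mathbf w_L(S)+S_{xx}^{-1}S_{xy}\|_2\le\exp(-\Omega(\Lambda))$$
*for all $S\in\mathcal S$ with $S_{xx}\succeq I/\kappa$. The implied constant depends on $D,R,\kappa$.*

The prediction is minus the output label, as in [9, 10].

*Proof.* Repeat $U(S)=-\alpha\,e_De_D^TS(I-e_De_D^T)$, with $\alpha=c_D/(32R)$, for $T=\lfloor\Lambda\rfloor$ steps. After $j$ steps the labels are $y_i-\theta_j^T\mathbf x_i$, where $\theta_0=0$ and $\theta_{j+1}=\theta_j+\alpha(S_{xy}-S_{xx}\theta_j)$. The residual sum of squares does not increase, so the domain is $\mathcal S$. The last row of $P$ is $(-\theta_T^T,1)$, and $\|\theta_T-S_{xx}^{-1}S_{xy}\|_2\le e^{-\alpha T/\kappa}\sqrt{\kappa R}$. ∎

## 4 Conclusion and Limitation

In the model of [1], the mildest SVD pruning is already universal, and its error is $\exp(-L^{\Theta(1/D^2)})$. The result has four limitations:

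1. It concerns linear attention at fixed width and very large depth.
2. It coordinates many layers and gives no efficient search procedure.
3. The constants in the upper and lower exponents differ.
4. Theorem 2 uses prompts near $S=0$, so it does not cover the restricted domain of Corollary 1.

## A Omitted Proofs

Rescale $S$ so that $R=1/16$. Then $\mathbf W_V^t=sG_t$ with $s=\Theta(L^{-1/2})$. Constants in $O(\cdot)$ may depend on $D$ and the original $R$. For a large integer $k$, the notation $\tilde O(x)$ means at most $k^{Cn}x$ with $C$ **absolute**.

### A.1 The Group of Truncated Rules

A *rule* is a matrix power series $P(S)$ with $P(0)=I$. It acts by $(S,\mathbf h)\mapsto(PSP^T,P\mathbf h)$. Modulo terms of degree above $k$, rules form a simply connected nilpotent Lie group under composition $\circ$.

Its Lie algebra is $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_k$, where $\mathfrak g_j$ consists of the homogeneous matrix polynomials of degree $j$ in the entries $z_1,\dots,z_n$ of $S$. Put $M=\dim\mathfrak g=\Theta(k^n)$ and $m=\dim\mathfrak g_1$. A *monomial* is $z^\alpha$ times a matrix unit.

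An element $X$ represents the vector field $(XS+SX^T,X\mathbf h)$. Writing $\partial_X$ for differentiation along this field, the bracket is
$$[X,Y]=\partial_XY-\partial_YX+YX-XY .$$
Let $\|X\|_\rho$ be the sum of the moduli of all coefficients, with degree $j$ weighted by $\rho^j$, and put $\|\cdot\|=\|\cdot\|_1$. These norms are submultiplicative, and $\|\partial_XY\|_\rho\le2k\|X\|_\rho\|Y\|_\rho$.

We identify the group with $\mathfrak g$ through the exponential map. Lebesgue measure is then invariant under translations and inversion. The pullback $g^*X=g^{-1}\circ X\circ g$ is linear in $X$ and equals $e^{[g,\cdot]}X$.

The flow of $X$ has rule $\sum_j\mathcal L^j(I)/j!$, where $\mathcal LZ=\partial_XZ+ZX$. This series and the Baker–Campbell–Hausdorff series give the following estimates. They hold in each $\|\cdot\|_\rho$ when the arguments have total norm at most $r=o(1/k)$.

- **(G1)** The rule $I+U$ is the group element $U$ plus an $O(kr)$-Lipschitz remainder that vanishes at zero.
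- **(G2)** $X_1\circ\dots\circ X_j-\sum_iX_i$ vanishes at zero and is $O(kr)$-Lipschitz for the norm $\sum_i\|X_i\|_\rho$.
- **(G3)** The group commutator of $X,Y$ is $\pm[X,Y]+O(k^2r^3)$, and $X^*=\mathrm{id}+O(kr)$.

### A.2 Reaching All Degrees from Degree One

Let $a=a_1+ia_2$ and $\bar a=a_1-ia_2$, where $a_1,a_2$ are real linear forms in $S$ and $\|a\|\le1$. Put $q=(1-a)(1-\bar a)$, and let $\mu_a$ be the group element with rule $q^{-1/4}I$.

The flow of $a_1I/2$ sends $S$ to $S/(1-ta_1)$. The flow of $-a_2^2I/4$ sends $S$ to $S(1+ta_2^2)^{-1/2}$. Hence $\mu_a=(-a_2^2I/4)\circ(a_1I/2)$.

Fix $\rho=(k+1)^2$. A *station* is an element
$$g=Z_3\circ Z_2\circ Z_1\circ\mu_a,\qquad Z_i\in\mathfrak g_1,\quad\|Z_i\|_\rho\le1/k .$$
It is reached by five unit-time flows, whose generators lie in $\mathfrak g_1$ or $\mathfrak g_2$ and have norm $O(1)$. Every point on the way is also a station.

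**Lemma 1.**

*(a) The brackets $[\mathfrak g_1,\mathfrak g_1]$ span $\mathfrak g_2$.*

*(b) Every station satisfies $\|g^*X\|\le O(k)\|X\|_\rho$.*

*(c) There are $\tilde O(1)$ stations $g_i$ such that every $X\in\mathfrak g$ equals $\sum_ig_i^*\Phi_i$, with $\Phi_i\in\mathfrak g_1$ and $\sum_i\|\Phi_i\|=\tilde O(\|X\|)$.*

*(d) Every $X$ is a combination of nested brackets $[E_1,[E_2,\dots,E_j]]$ of degree-one monomials, with $j\le k$ and total absolute coefficient $\tilde O(\|X\|)$.*

*Proof.* (a) For linear forms $f,f'$ and a constant matrix $A$,
$$[fA,f'I]=f(\partial_Af')I-2ff'A.\tag{1}$$
So the span contains $(f\partial_Af'-f'\partial_Af)I$. Take $f=x^TSx$ and $f'=y^TSy$ with $x,y$ linearly independent, and choose $A$ with $A^Tx=0$ and $A^Ty=w$. This gives $2(x^TSx)(y^TSw)I$, and by continuity the same holds for all $x,y,w$. These elements span all quadratic multiples of $I$. Equation (1) then gives every $ff'A$.

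(b) Let $X\in\mathfrak g_j$. By the chain rule in the $\mathbf h$ component, $Y=\mu_a^*X$ solves $Y-\frac{\partial_Yq}{4q}I=q^{-j/2}X$. Since $\partial_Iq=4(q-1+a_1)$, the solution is
$$\mu_a^*X=q^{-j/2}\Big(X+\frac{\partial_Xq}{4(1-a_1)}I\Big),\qquad\text{so}\qquad \mu_a^*(pI)=\frac{p\,q^{1-j/2}}{1-a_1}I\tag{2}$$
for scalar $p$ homogeneous of degree $j$. After truncation, $\|q^{-1/2}\|\le\rho$, $\|(1-a_1)^{-1}\|\le k+1$ and $\|\partial_Xq\|\le16\|X\|$. Each $Z_i^*$ has norm $O(1)$ in $\|\cdot\|_\rho$. This proves (b).

(c) Let $\lambda$ be a linear functional with $|\lambda(g^*\Phi)|\le\|\Phi\|$ for all stations $g$ and all $\Phi\in\mathfrak g_1$. By convex duality and Carathéodory's theorem, it suffices to show that $\lambda$ is $\tilde O(1)$ on each monomial.

Apply Markov's polynomial inequality in $Z_1,Z_2,Z_3$. It gives $|\lambda(\mu_a^*X)|=\tilde O(1)$ when $X$ is a nested bracket of at most four unit elements of $\mathfrak g_1$. We also have $[fI,pI]=2(\deg p-1)fpI$ for linear $f$ and homogeneous $p$. With (a), the bound therefore covers bounded $X\in\mathfrak g_1\oplus\mathfrak g_2$ and bounded quartic multiples of $I$. Taking $a=0$ settles degrees one and two.

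For a scalar quadratic monomial $p$, equation (2) gives
$$\mu_a^*(pI-pa_2^2I)=\frac p2\Big(\frac1{1-a}+\frac1{1-\bar a}\Big)I .$$
Given a multi-index $\alpha$ of degree $j\ge1$, take $a=\sum_l(\alpha_l/j)e^{i\theta_l}z_l$ and average against $e^{-i\alpha\cdot\theta}$ over all phases. The term $(1-\bar a)^{-1}$ averages to zero. The term $(1-a)^{-1}$ averages to
$$\binom j\alpha\prod_l(\alpha_l/j)^{\alpha_l}\;z^\alpha .$$
This coefficient is the largest probability of a multinomial distribution, so it is at least $(j+1)^{-n}$. Hence $|\lambda(FI)|=\tilde O(\|F\|)$ for every scalar $F$ with $F(0)=0$.

Finally, take $X=z_la_2A$ with $A$ a matrix unit. By (2),
$$\mu_a^*X=\frac{z_l}{2i}\Big(\frac1{1-a}-\frac1{1-\bar a}\Big)A+FI,\qquad\|F\|=\tilde O(1).$$
The same averaging bounds $\lambda(z_lz^\alpha A)$.

(d) In (c), expand each $g_i^*$ as a product of five exponential series. By (a) and the Jacobi identity, bracketing with an element of $\mathfrak g_2$ is a combination of double brackets with $\mathfrak g_1$. Each expansion has total coefficient $O(1)$, and brackets longer than $k$ vanish. ∎

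### A.3 Random Subproducts Cover a Ball

**Lemma 2.** *Let $\nu=1000kM$ and $e^{-k}\le r_1\le r\le k^{-2}$. Let $\xi_1,\dots,\xi_{2\nu}$ be independent group elements with $\sum_i\|\xi_i\|\le r$. Suppose that whenever $\|\varphi\|\le r_1$, the laws of $\varphi\circ\xi_i$ and $\xi_i\circ\varphi$ are within total variation $1/2$ of the law of $\xi_i$.*

*With probability at least $1-e^{-2k}$, there are $x_0,y_0$ of norm $O(r)$ such that every $y_0\circ w\circ x_0$ with $\|w\|\le r_1/(kM)$ is within $O(e^{-k})$ of a subproduct of $\xi_{2\nu}\circ\dots\circ\xi_1$.*

*Proof.* Let $B(r)$ denote the norm ball. Put $A_0=B(e^{-k})$ and $A_i=A_{i-1}\cup(\xi_i\circ A_{i-1})$. Write $\operatorname{vol}A_i=(1+Y_i)\operatorname{vol}A_{i-1}$, so $0\le Y_i\le1$. Since $A_\nu\subset B(1)$, we have $\sum_{i\le\nu}Y_i\le2kM$. By Azuma's inequality, with probability $1-e^{-\Omega(kM)}$ some $i\le\nu$ has $\mathbb E[Y_i\mid\xi_1,\dots,\xi_{i-1}]\le1/100$.

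Fix $A=A_{i-1}$, and let $\xi$ be a fresh copy of $\xi_i$. The function
$$d(g)=\operatorname{vol}((g\circ A)\setminus A)/\operatorname{vol}A$$
is subadditive and invariant under inversion. For $\varphi\in B(r_1)$,
$$\Pr[d(\xi)>1/20]\le1/5,\qquad\Pr[d(\varphi\circ\xi)>1/20]\le7/10 .$$
Some value of $\xi$ avoids both events, so $d(\varphi)\le1/10$. By Fubini's theorem, some $x_0\in A$ has $\varphi\circ x_0\in A$ for at least $9/10$ of the $\varphi\in B(r_1)$.

Repeat the argument with right multiplication by $\xi_{2\nu},\dots,\xi_{\nu+1}$. This gives a set $A'$ and $y_0\in A'$ with $y_0\circ\varphi\in A'$ for at least $9/10$ of $B(r_1)$.

The map $\varphi\mapsto w\circ\varphi^{-1}$ preserves volume. It sends $B(r_1-2\|w\|)$, which is a $1-o(1)$ fraction of $B(r_1)$, into $B(r_1)$. So some $\varphi$ has both $\varphi\circ x_0\in A$ and $y_0\circ w\circ\varphi^{-1}\in A'$. Thus $y_0\circ w\circ x_0\in A'\circ A$, and (G2) finishes the proof. ∎

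### A.4 Proof of Theorem 1

Take $k=\lfloor L^{c_0/n}\rfloor$. The exponents hidden in $\tilde O$ below do not depend on $c_0$. We choose the absolute constant $c_0$ so small that each hidden factor is at most $L^{1/100}$.

Choose $K=\tilde O(1)$ with $K\ge kM$. Require also that $K$ bounds the number of stations and the constant in Lemma 1(c), and that $\|g_i^*\Phi\|\le K\|\Phi\|$ on $\mathfrak g_1$. Put
$$\eta=K^{-8},\qquad\delta=\lceil s^{-1/8}\rceil^{-2},\qquad\ell=\lceil k\delta/(s\eta^2)\rceil .$$

**Step 1: the available layers.** Write $G_t=G_t^-+\sigma_tu_tv_t^T$, where $\sigma_t$ is the smallest singular value. We start with every value matrix clipped and denote the resulting layers by $\Phi_t^-$. *Restoring* layer $t$ adds $s\sigma_t\Psi_t$, where
$$\Psi_t(S)=u_tv_t^TS(\mathbf W_K^t)^T\mathbf W_Q^t .$$
The element $\Psi_t$ is independent of the singular values of $G_t$. For a signed degree-one monomial $E$, say that $t$ has *type* $E$ if $\|\Psi_t-E\|\le1/2$. Each type has positive constant probability.

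We use two kinds of layers:

- A *tuner* is an odd layer with $\sigma_t\in[\eta,2\eta]$.
- A *coin* is an even layer with $\sigma_t\le1/K$ and all other singular values of $G_t$ at least $1$.

The singular values of $G_t$ have joint density proportional to $\prod_ie^{-x_i^2/2}\prod_{i<j}|x_i^2-x_j^2|$. So each of these conditions has probability $\Omega(\eta)$.

Let $\mathcal F$ record everything except the values $\sigma_t$ of the coins. Given $\mathcal F$, these values are independent, with densities within a factor $1+O(K^{-2})$ of uniform on $[0,1/K]$.

Cut the layers into *runs* of length between $\ell$ and $2\ell$. The following $\mathcal F$-measurable event has probability at least $1-e^{-2k}$:

- All $G_t^-,\mathbf W_K^t,\mathbf W_Q^t$ have Frobenius norm at most $k$.
- In each run, $\|\sum_t\Phi_t^-\|\le\delta^2$.
- Each run contains a coin and more than $2\delta/(s\eta)$ tuners of every type.

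The first claim is a Gaussian tail bound, and the third is Chernoff's bound. The second is Hoeffding's inequality for symmetric terms, since $\tilde O(s\sqrt\ell)=\tilde O(s^{5/8})\ll\delta^2$. We work on this event.

**Step 2: coarse steering.** Approximate $\Phi\in\mathfrak g_1$ greedily. While the residual has a coefficient of modulus at least $2s\eta$, subtract $s\sigma_t\Psi_t$ for an unused tuner of the matching type. Each subtraction lowers the norm by at least $s\sigma_t/2$. The chosen tuners satisfy
$$\Big\|\Phi-\sum s\sigma_t\Psi_t\Big\|\le2ms\eta,\qquad\sum s\sigma_t\le2\|\Phi\| .\tag{3}$$
One run contains enough tuners if $\|\Phi\|\le\delta$, and $1/\delta$ runs contain enough if $\|\Phi\|\le1$.

A run has total layer norm $\tilde O(\delta)$. By (G1) and (G2), it can realize any $\Phi\in\mathfrak g_1$ with $\|\Phi\|\le\delta$, up to $\tilde O(\delta^2)$ in $\|\cdot\|_\rho$. An *idle* run, in which nothing is restored, realizes $0$ to that accuracy.

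Hence $\delta^{-1/2}$ runs realize $\sqrt\delta\,\Phi+\tilde O(\delta^{3/2})$ for $\|\Phi\|\le1$. By Lemma 1(a) and (G3), $O(\delta^{-1/2})$ runs realize a *step*
$$\delta Y+\tilde O(\delta^{3/2})\quad\text{in }\|\cdot\|_\rho\tag{4}$$
for any bounded $Y\in\mathfrak g_1\oplus\mathfrak g_2$.

An *excursion* follows the five flows to a station in $5/\delta$ steps, pauses for $1/\delta$ idle runs, and follows the flows back. A *tour* makes one excursion to each $g_i$. A *block* consists of $2\nu+k$ tours, followed by idle runs that at most double its length. A block has $\tilde O(\delta^{-3/2})$ runs and $\tilde O(L^{9/16})$ layers. So the network can be partitioned into at least $L^{1/3}$ blocks. This defines an $\mathcal F$-measurable base pruning.

Fix a block, and let $\pi_t$ be its base product through layer $t$. Move each error $e$ to the right past the current ideal position $g$, using $e\circ g=g\circ(g^*e)$. There are $\tilde O(1/\delta)$ steps and $\tilde O(\delta^{-3/2})$ idle runs. By Lemma 1(b), the transported errors have total norm $\tilde O(\sqrt\delta)$.

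Thus the full base product $\pi$ has norm $\tilde O(\sqrt\delta)$. During a pause at $g_i$, we have $\pi_t=g_i\circ e_t$ with $\|e_t\|=\tilde O(\sqrt\delta)$.

**Step 3: restoring layers during pauses.** By (G1) and (G2), restoring layer $t$ multiplies it on the right by $\psi_t=s\sigma_t(\Psi_t+\tilde O(s))$, with the error measured in $\|\cdot\|_\rho$. Restoring pause layers $t_1<\dots<t_j$ therefore changes the block to exactly
$$\pi\circ\gamma_{t_j}\circ\dots\circ\gamma_{t_1},\qquad\gamma_t=\pi_{t-1}^*\psi_t=s\sigma_t\big(g_i^*\Psi_t+\tilde O(\sqrt\delta)\big),\tag{5}$$
where $g_i$ is the station of layer $t$.

*The first $2\nu$ tours.* In each pause, take one coin for each degree-one monomial type. Within a tour, the vectors $g_i^*\Psi_t$ represent any $X$ with total absolute coefficient at most $2K\|X\|$. Select $M$ of them with the largest absolute determinant, forming a matrix $J$. By Cramer's rule, $\|J^{-1}X\|_\infty\le2K\|X\|$.

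Let $\xi$ be the ordered product of the $\gamma_t$ of these $M$ coins. As a function of $\sigma\in[0,1/K]^M$, the vector $(sJ)^{-1}\xi-\sigma$ is a polynomial of degree at most $k$. By (5) and (G2), it is bounded by $\tilde O(\sqrt\delta)$. By Markov's polynomial inequality, so is its derivative. Hence $\sigma\mapsto(sJ)^{-1}\xi$ is injective, with Jacobian determinant $1+o(1)$.

Put $r_1=sK^{-4}$. Translation by $\varphi\in B(r_1)$ preserves volume and moves $\xi$ by at most $2r_1$. Enlarge the parallelepiped $sJ[0,1/K]^M$ about its center by a suitable factor $1+o(1/M)$. The laws of $\xi$, $\varphi\circ\xi$ and $\xi\circ\varphi$ are all supported there, with density at most $1+o(1)$ times the uniform density. Their total variation distances are therefore $o(1)$.

Different tours are independent given $\mathcal F$. Lemma 2 supplies $x_0,y_0$ of norm $\tilde O(s)$ such that these tours realize every $y_0\circ w\circ x_0$ with $\|w\|\le sK^{-5}$, up to $O(e^{-k})$. By a union bound, this holds in all blocks, together with Step 1, with probability at least $1-e^{-k}$. The rest of the proof is deterministic.

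*The last $k$ tours.* Let $\|X\|\le K^{-6}$. Write $X=\sum g_i^*\Phi_i$ and apply (3) in each pause of one tour. By (5) and (G2), the resulting product $Z$ satisfies
$$\|X-Z\|\le O(K^2s\eta)+\tilde O(\sqrt\delta)\|X\|+O(kK^4\|X\|^2)\le\tfrac14\|X\|+O(sK^{-6}).$$
The next tour aims at $X\circ Z^{-1}$, which has norm at most $\|X\|/2+O(sK^{-6})$. After $k$ tours, $X$ is realized up to $O(sK^{-6})$.

*Both together.* Given $\|X\|\le K^{-6}/2$, use the last tours to realize an element $Z$ within $O(sK^{-6})$ of $\pi^{-1}\circ X\circ x_0^{-1}\circ y_0^{-1}$. Then $X=\pi\circ Z\circ y_0\circ w\circ x_0$ for some $w$ of norm $O(sK^{-6})$. The first tours handle this $w$. So the block realizes $X$ up to $O(e^{-k})$.

**Step 4: terms of degree above $k$.** Consider consecutive layers of total norm $r$. By the discrete Gronwall inequality, their untruncated rule is bounded on a polydisc of radius $\Omega(1/r)$. By Cauchy's estimates, for $j=2,3$ its terms of degree at least $j$ contribute $O(r^j)$ on $\mathbb D(2)$.

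A step has $r=\tilde O(\sqrt\delta)$, so by (4) its untruncated rule is $I+\delta Y+\tilde O(\delta^{3/2})$ there. An idle run in which some layers were later restored has rule $I+\tilde O(\delta^2)+O(\sum s\sigma_t)$, with the sum over those layers.

An ideal excursion starting in $\mathbb D(1/2)$ stays in $\mathbb D(3/2)$, because $|q^{-1/2}|\le2$. The usual error bound for Euler's method now applies with $O(1)$ constants. On $\mathbb D(1/2)$, an actual excursion has rule $I+\tilde O(\sqrt\delta)+O(\sum s\sigma_t)$, with the sum over its pause. Over a block, these sums total at most $2kK^{-5}+\tilde O(s)=o(1)$. The block's untruncated rule is therefore $I+o(1)$ on $\mathbb D(1/4)$.

Now let $\hat U$ be holomorphic and real on real arguments, with $\hat U(0)=0$ and $|\hat U|\le K^{-7}$ on $\mathbb D(1)$. Its truncation has norm at most $MK^{-7}$. By Step 3, a block can match $I+\hat U$ through degree $k$, up to $O(e^{-k})$. Cauchy's estimates for the two tails then give
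$$|\text{block}-(I+\hat U)|=O(2^{-k})\quad\text{on }\mathbb D(1/8).\tag{6}$$

**Step 5: whole programs.** For admissible $U$ and $\tau\in[0,1]$, put $F_\tau(S)=(I+\tau U)S(I+\tau U)^T$. For small $c_D$, the map $F_\tau-\mathrm{id}$ is bounded by $1/32$ and $\frac12$-Lipschitz on $\mathbb D(3/2)$. So $F_\tau$ has a holomorphic inverse on $\mathbb D(1)$.

Put $p=\lceil K^7\rceil$. The rule $I+U$ is the composition of the rules
$$I+\hat U_j(S)=\Big[(I+\tfrac jpU)(I+\tfrac{j-1}pU)^{-1}\Big]\big(F_{(j-1)/p}^{-1}(S)\big),\qquad j=1,\dots,p,$$
and $|\hat U_j|\le1/p$ on $\mathbb D(1)$.

Let $T\le\sqrt k$. Assign one block to each of the $Tp\le L^{1/3}$ pieces, and give the remaining blocks the target $\hat U=0$. On the program's domain, the ideal Gram matrices stay in $\mathbb D(3/32)$. Each piece amplifies errors in $S$ by at most $1+O(1/p)$, and the accumulated matrix product has size $e^{O(T)}$.

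By (6) and induction, the actual Gram matrices stay in $\mathbb D(1/8)$, and the final error is at most $e^{O(T)}L2^{-k}\le e^{-\sqrt k}$. Since $n\le D^2$, the theorem holds with $c=c_0/3$. ∎

### A.5 Proof of Theorem 2

We need two tools. The first is the Carbery–Wright inequality [17]: for a polynomial $f$ of degree at most $k$ under a log-concave probability law,
$$\Pr[\,|f|\le x\,\mathbb E|f|\,]\le Ckx^{1/k}.\tag{7}$$

**Lemma 3.** *Let $f$ be holomorphic, with $|f|\le1$ on $\mathbb D(2r)$ and $|f|\le\varepsilon\le1$ on the positive semidefinite matrices in $\mathbb D(r)$. Its Taylor coefficients of degree $j$ have modulus at most $\varepsilon^\theta r^{-j}$, where $\theta=\theta(D)>0$.*

*Proof.* These matrices contain a real coordinate cube of side $\Omega(r)$. Applying the two-constants theorem in each coordinate in turn gives $|f|\le\varepsilon^\theta$ on $\mathbb D(r)$. Now use Cauchy's estimates. ∎

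Let $M'=M/D$ be the dimension of the last row of $\mathfrak g$. In this proof, $k$ is the largest integer with $mkM'\le L$. Thus $k=\Theta(L^{1/(n+1)})$ and $kM'=\Theta(L)$. We fix the ranks and take a union bound at the end.

**Step 1: reduction to Taylor coefficients.** Except with probability $e^{-L^2/3}$, all the Gaussian matrices have Frobenius norm at most $L$. Call this event $\mathcal B$, and put $r=L^{-6}$. On $\mathcal B$ we have $\sum_t\|\Phi_t\|_r=O(L^{-2})$, with two consequences.

First, pullbacks by partial products and by their inverses have norm $O(1)$ in $\|\cdot\|_r$. Their norm in $\|\cdot\|$ is therefore $L^{O(k)}=e^{o(k^2)}$.

Second, $|\mathbf W_L|=o(1)$ on $\mathbb D(2r)$. Apply Lemma 3 to the difference of any two such networks whose predictors are within $\varepsilon$ of $\omega$. It shows that the coefficients of $\mathbf w_L$ through degree $k$ must lie in one deterministic cube of side $\beta=L^{O(k)}\varepsilon^\theta$.

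**Step 2: the layers point in independent directions.** Write the pruned layer as $\Phi_t=\tau_t\Omega_t$, where $\tau_t=\|G_t\|_F$. Truncation is homogeneous, so the $\tau_t$ are independent of each other and of all the $\Omega_t$. They have a bounded log-concave density.

A truncated Gaussian matrix has an absolutely continuous law on the irreducible variety of matrices of at most its rank. That variety contains every matrix unit. Hence $\Omega_t$ lies in any fixed hyperplane of $\mathfrak g_1$ with probability zero. Any *batch* of $m$ consecutive $\Omega_t$ is therefore almost surely a basis.

After the Gaussian matrices are normalized, the determinant of a batch is a semialgebraic function on a fixed product of spheres, and it is nonzero almost everywhere. By the Łojasiewicz inequality, its modulus is bounded below by a constant times a power of the distance to a closed semialgebraic set of lower dimension. So it is at most $x$ with probability $O(x^{c'})$, for some $c'=c'(D)>0$. The radial factors obey bounds of the same form.

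Consequently, except with probability $e^{-2k^2}$, a batch represents every degree-one monomial with coefficients $e^{O(k^2)}$. Call such a batch *sound*.

**Step 3: the Jacobian has a large minor.** Let $P=I+\mathbf W_L$, truncated at degree $k$. Then
$$\partial P/\partial\tau_t=Y_t(PSP^T)\,P,\qquad Y_t=(b_t^{-1})^*X_t .\tag{8}$$
Here $b_t$ is the product of the layers after $t$, and $X_t$ is a polynomial in $\tau_t$ with constant term $\Omega_t$.

Divide the last $mkM'$ layers into $M'$ groups of $k$ batches, and reveal the groups from last to first. From each group we try to select a layer $t$ for which the last row of $Y_t$ is far from the span of the rows already selected.

Let $\lambda_0$ be a Euclidean unit functional on last rows that annihilates this span. Let $b$ be the product of the revealed layers, and suppose they satisfy the bounds of $\mathcal B$. The functional $\lambda(X)=\lambda_0(\text{last row of }(b^{-1})^*X)$ has norm at least $e^{-k^2}$.

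For $t$ in the current group, write $Y_t=(b^{-1})^*\hat Y_t$. Then $\hat Y_t$ is a polynomial of degree at most $k$ in the group's variables $\tau$. For $t_1>\dots>t_{j-1}>t$, its coefficient of $\tau_{t_1}\cdots\tau_{t_{j-1}}$ is
$$\pm[\Omega_{t_1},[\dots,[\Omega_{t_{j-1}},\Omega_t]]].$$

Condition on the group's $\Omega_t$, and suppose its batches are sound. Expand the entries of the brackets in Lemma 1(d) in successive batches. This shows that, for some $t$, the polynomial $f=\lambda(\hat Y_t)$ has a coefficient of modulus at least $e^{-O(k^3)}$.

In one variable, the coefficients of a polynomial of degree $k$ are at most $e^{O(k)}$ times its $L^1[1,2]$ norm. Applying this in each of the $mk$ variables gives $\mathbb E|f|\ge e^{-O(k^3)}$. Now use (7) with $x=e^{-2k^3}$. Including the chance of an unsound batch, the group supplies a row at distance $e^{-O(k^3)}$ from the previous span with conditional probability at least $1-e^{-k^2}$.

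The probability that $\mathcal B$ holds and more than $M'/4$ groups fail is at most $2^{M'}e^{-k^2M'/4}=e^{-\Omega(kL)}$. Otherwise we have at least $3M'/4$ vectors spanning volume at least $e^{-O(k^3M')}$.

On truncated rows, the map $y\mapsto y(PSP^T)P$ is within $o(1)$ of the identity in $\|\cdot\|_r$. It and its inverse therefore have norm $e^{O(k^2)}$. By (8), the corresponding columns of the Jacobian of the last row of $P$ also span volume at least $e^{-O(k^3M')}$. Their entries are at most $e^{O(k^2)}$.

By the Cauchy–Binet formula, these columns have a maximal minor of modulus at least $e^{-O(k^3M')}$. At most $M'/D\le M'/2$ of its rows belong to the entry $P_{DD}$. Expand the determinant along those rows. We obtain a minor of the Jacobian of the coefficients of $\mathbf w_L$, of order at least $M'/4$ and modulus at least $e^{-O(k^3M')}$.

**Step 4: anti-concentration.** There are at most $2^{L+M'}$ choices of this minor. Fix one, of order $j$, and condition on everything except its $j$ variables $\tau_t$. By Bézout's theorem, the associated polynomial map $\mathbb R^j\to\mathbb R^j$ has at most $k^j$ nondegenerate preimages of any point.

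By the area formula, the probability that this minor is large and the coefficients lie in the cube of Step 1 is at most
$$(O(k\beta))^{M'/4}\,e^{O(k^3M')}.$$
For $\varepsilon=e^{-Ck^3}$ with $C$ large, this is at most $e^{-k^3M'}$. Sum this bound over the minors, and add the failure probability from Step 3. Then sum over the $D^{3L}$ choices of ranks and add $\Pr(\mathcal B^c)$. The total is at most $e^{-L}$. ∎

### A.6 Proof of Theorem 3

Consider the polynomials $U\in\mathfrak g$ with all coefficients in $e^{-4k}\{1,\dots,\lfloor e^k\rfloor\}$. They are admissible for large $k$, since $|U|\le M2^ke^{-3k}$ on $\mathbb D(2)$. By Lemma 3, any two of them differ by at least $e^{-O(k)}$ somewhere on $\mathcal S$.

There are $e^{\Omega(k^{n+1})}$ such polynomials and at most $(D+1)^{3L}$ prunings. Take $k$ to be a large constant multiple of $L^{1/(n+1)}$. Then some $U$ is at least half this separation away from every pruning. ∎
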